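\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\sgn}{sgn}

\title{Classification of the Karush-Kuhn-Tucker points of the Scholtes-type regularization for cardinality-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\"ammel and Shikhman proved that the Scholtes-type regularization of a cardinality-constrained optimization problem is well-posed and preserves the index of a nondegenerate stationary point. They first perturb the objective function by a linear term with pairwise different coefficients, relax the bounds on the auxiliary variables, and assume that certain further multipliers do not vanish. We determine what happens without these requirements, in particular for the original, unperturbed method. The index of a nondegenerate M-stationary point always equals the least index of the Karush-Kuhn-Tucker points nearby. Generically, these points correspond one-to-one to the solutions of an explicit knapsack inequality, which also gives their indices, limits and rates of convergence. For the original method, exponentially many additional saddle points of higher index can occur, and they survive perturbations of the data. Nevertheless, its locally minimizing Karush-Kuhn-Tucker points generically correspond one-to-one to the local minimizers of the cardinality-constrained problem.
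\end{abstract}

\section{Introduction}

The regularization of Scholtes \cite{scholtes} is a common way of handling constraints which require a product to vanish. One bounds the product by a parameter $t>0$, computes Karush-Kuhn-Tucker points of the resulting nonlinear program, and lets $t$ tend to zero. The classical theory says that the limits are stationary. More recently it has been asked whether the topological type of a stationary point, measured by its index, also passes to the limit. For complementarity constraints this question is studied in \cite{ls:mpcc} and, for other regularizations, in \cite{ls:disj}.

Here we consider it for cardinality-constrained optimization problems:
\[
\mbox{CCOP}:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad h(x)=0,\quad g(x)\ge 0,\quad \|x\|_0\le s.
\]
The functions $f$, $h=(h_p,p\in P)$ and $g=(g_q,q\in Q)$ are of class $C^2$ on $\R^n$, $\|x\|_0$ is the number of nonzero entries of $x$, and $s\in\{0,\ldots,n-1\}$. For $c\in\R^n$ and $\varepsilon\ge0$ the Scholtes-type regularization reads
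\[
\begin{array}{rl}
\displaystyle\cS(t):\quad\min_{x,y}\ f(x)+c^Ty\quad\mbox{s.\,t.}& h(x)=0,\quad g(x)\ge0,\quad\displaystyle\sum_{i=1}^n y_i\ge n-s,\\
&-t\le x_iy_i\le t,\quad 0\le y_i\le 1+\varepsilon,\quad i=1,\ldots,n.
\end{array}
\]
We call the case $c=0$, $\varepsilon=0$ the \emph{original method}. In this case $\cS(0)$ is the continuous reformulation of CCOP from \cite{bks}. In \cite{branda} the limits of the original method are shown to be stationary, and in \cite{bucher} its iterates are shown to exist and converge near minimizers. Convergence to M-stationary points is obtained for a general class of regularizations in \cite{broesamle}. These results do not describe the indices of saddle points.

The closest earlier work is that of L\"ammel and Shikhman \cite{ls:scholtes}. All T-stationary points of the continuous reformulation are degenerate. For this reason they assume, following \cite{ls:reform}, that
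\begin{equation}\label{eq:old}
c_1,\ldots,c_n\mbox{ are positive and pairwise different,}\qquad 0<\varepsilon\le\tfrac1{n-s}.
\end{equation}
They consider a nondegenerate T-stationary point of $\cR=\cS(0)$ at which some further multipliers do not vanish, a condition they call NDT6. They prove that nondegenerate Karush-Kuhn-Tucker points converging to it have the same index, and that such points exist \cite[Theorems 3 and 4]{ls:scholtes}. Without NDT6 they obtain bounds on the index, but no existence result. The original method is excluded by (\ref{eq:old}).

Our aim is an index theory which needs neither (\ref{eq:old}) nor, as far as existence is concerned, NDT6. To this end we compare $\cS(t)$ directly with CCOP. Let $\bar x$ be a nondegenerate M-stationary point with $\|\bar x\|_0=k$ and M-index $m$. For a range of parameters which contains both (\ref{eq:old}) and the original method, we prove the following.
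\begin{itemize}
\item[(i)] Every Karush-Kuhn-Tucker point of $\cS(t)$ near $\bar x$ has index at least $m$, and at least $\binom{n-k-1}{s-k}$ of them have index exactly $m$. Under (\ref{eq:old}), every nondegenerate T-stationary point is a limit of Karush-Kuhn-Tucker points of the same index, whether or not NDT6 holds (Theorem \ref{thm:well} and Corollary \ref{cor:well}).
\item[(ii)] Generically, the Karush-Kuhn-Tucker points near $\bar x$ are nondegenerate and correspond one-to-one to the sets $F$ of vanishing coordinates of $\bar x$ with
\[
\sum_{i\in F}a_i\le\vartheta<|F|.
\]
The weights $a_i$ and the capacity $\vartheta$ are explicit. The point belonging to $F$ has index $m+|F|-(s-k+1)$ (Theorems \ref{thm:conv} and \ref{thm:class}). This is our main result.
\item[(iii)] For $\varepsilon>0$ and $s\le n-2$, the index is preserved for all data with nonvanishing multipliers if and only if each of the $s+1$ largest components of $c$ occurs only once (Corollary \ref{cor:c}). For the original method the index can be shifted by any amount up to $n-s-1$ on an open set of data (Example \ref{ex:shift}). Its locally minimizing Karush-Kuhn-Tucker points still generically match the local minimizers of CCOP (Theorem \ref{thm:global}).
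\end{itemize}
Two ideas are taken from \cite{ls:scholtes}: biactive pairs $(x_i,y_i)$ scale like $\sqrt t$, and they produce directions of unbounded negative curvature. The new ingredient is a third scale. If $c$ has ties, the limit of $y$ is determined by the term of order $t$ in the multiplier of the summation constraint. Taking this term as an unknown restores the regularity which $\cR$ lacks.

Section \ref{sec:ccop} collects the required notions for CCOP and relates them to $\cR$. Section \ref{sec:scholtes} contains the analysis of $\cS(t)$.

We write $|A|$ for the number of elements of a set $A$, $e_i$ for the $i$-th coordinate vector, and $x_A$ for the subvector $(x_i,i\in A)$. The components of $c$ in nondecreasing order are $c_{(1)}\le\ldots\le c_{(n)}$. The index of a quadratic form is its number of negative eigenvalues. Landau symbols refer to $t\to0$.

\section{CCOP and its continuous reformulation}\label{sec:ccop}

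The parameters $c$ and $\varepsilon$ are fixed throughout. We abbreviate
\[
u=1+\varepsilon,\qquad \kappa=n-s-(n-s-1)u=1-(n-s-1)\varepsilon.
\]

\begin{assumption}[Parameters]\label{ass}
We have $c\ge0$, $\varepsilon\ge0$ and $\kappa>0$. If $\varepsilon=0$, then $s\ge1$ and $c_{(n-s)}=c_{(n-s+1)}$.
\end{assumption}

Assumption \ref{ass} covers (\ref{eq:old}) as well as the original method with $s\ge1$. The condition $\kappa>0$ is what makes the constraints of $\cS(0)$ imply $\|x\|_0\le s$.

For a feasible point $\bar x$ of CCOP we put
\[
Q_0=Q_0(\bar x)=\{q\mid g_q(\bar x)=0\},\quad I_0=\{i\mid\bar x_i=0\},\quad I_1=\{i\mid \bar x_i\ne0\},\quad k=|I_1|,\quad d=s-k.
\]

\begin{definition}[CC-LICQ and M-stationarity, \cite{cks,bks}]
A feasible point $\bar x$ of CCOP satisfies CC-LICQ if the vectors $\nabla h_p(\bar x)$, $p\in P$, $\nabla g_q(\bar x)$, $q\in Q_0$, and $e_i$, $i\in I_0$, are linearly independent. It is M-stationary if there are multipliers $\bar\lambda$, $\bar\mu_1\ge0$ and $\bar\gamma\in\R^n$ with $\bar\gamma_{I_1}=0$ such that $(\bar x,\bar\lambda,\bar\mu_1,\bar\gamma)$ solves
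\begin{equation}\label{eq:base}
\nabla f(x)=\sum_{p\in P}\lambda_p\nabla h_p(x)+\sum_{q\in Q_0}\mu_{1,q}\nabla g_q(x)+\gamma,\qquad h(x)=0,\qquad g_{Q_0}(x)=0.
\end{equation}
\end{definition}

The Hessian of the Lagrange function is
\begin{equation}\label{eq:B}
B=D^2f(x)-\sum_p\lambda_pD^2h_p(x)-\sum_q\mu_{1,q}D^2g_q(x),
\end{equation}
and $\bar B$ denotes its value at $(\bar x,\bar\lambda,\bar\mu_1)$. The tangent space at $\bar x$ and the set of vanishing multipliers are
\[
W=\{\xi\in\R^n\mid Dh(\bar x)\xi=0,\ Dg_{Q_0}(\bar x)\xi=0,\ \xi_{I_0}=0\},\qquad Z=\{i\in I_0\mid\bar\gamma_i=0\}.
\]

\begin{definition}[Nondegeneracy and M-index, \cite{ls:ccop}]
An M-stationary point $\bar x$ is nondegenerate if

NDM1: CC-LICQ holds at $\bar x$,

NDM2: $\bar\mu_{1,q}>0$ for all $q\in Q_0$,

NDM3: $d=0$ or $Z=\emptyset$,

NDM4: the restriction of $\bar B$ to $W$ is nonsingular.

\noindent
The index of this restriction is denoted by $QI$, and $MI=QI+d$ is the M-index of $\bar x$.
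\end{definition}

We call an M-stationary point \emph{regular} if it satisfies NDM1, NDM2 and NDM4. The vector $c$ enters the local analysis through
\[
c^*=\max_{i\in I_0}c_i,\quad I^*=\{i\in I_0\mid c_i=c^*\},\quad I_1^\le=\{i\in I_1\mid c_i\le c^*\},\quad I_1^>=I_1\setminus I_1^\le.
\]
If $s\ge 1$, $d=0$ and $I_1^\le=\emptyset$, then $c_{(n-s)}<c_{(n-s+1)}$. Hence the second part of Assumption \ref{ass} gives
\begin{equation}\label{eq:A}
\varepsilon>0\quad\mbox{or}\quad d\ge1\quad\mbox{or}\quad I_1^\le\ne\emptyset,
\end{equation}
and it is used only in this form.

\begin{lemma}[Regular M-stationary points]\label{lem:jac}
Let $\bar x$ be a regular M-stationary point. The system formed by (\ref{eq:base}), $x_{I_0}=0$ and $\gamma_{I_1}=0$ has a nonsingular Jacobian at $(\bar x,\bar\lambda,\bar\mu_1,\bar\gamma)$.
\end{lemma}
\begin{proof}
The $x$-part $\xi$ of a kernel vector satisfies $\xi\in W$ and $\bar B\xi\in W^\perp$. So $\xi=0$ by NDM4. The other parts then vanish by CC-LICQ.
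\end{proof}

The next remark translates the setting of \cite{ls:scholtes} into these terms. It is needed only for comparison.

\begin{remark}[T-stationary points]\label{rem:T}
Assume (\ref{eq:old}), and let $(\bar x,\bar y)$ be a nondegenerate T-stationary point of $\cR$ with T-index $TI$, see \cite[Definitions 2--4]{ls:scholtes}. Put
\[
a_{00}=a_{00}(\bar x,\bar y)=\{i\mid \bar x_i=\bar y_i=0\}.
\]
By \cite[Lemma 1]{ls:scholtes}, $n-s-1$ components of $\bar y$ equal $u$, one component $\bar y_j$ equals $\kappa$, and the others vanish. The conditions on the $x$-variables say that $\bar x$ is a regular M-stationary point with $\bar\gamma_i\ne0$ for $i\in a_{00}$. The conditions on the $y$-variables say that $c_i<c_j$ for $i\in I_0\setminus\{j\}$. Thus
\[
I^*=\{j\},\qquad a_{00}\subset I_0\setminus(I^*\cup Z),\qquad |a_{00}|=d,\qquad TI=QI+d.
\]
Condition NDT6 means $Z=\emptyset$.
\end{remark}

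\section{Scholtes-type regularization}\label{sec:scholtes}

Let $t>0$. For a feasible point $(x,y)$ of $\cS(t)$ we use the index sets
\[
\cE=\{i\mid y_i=u\},\quad \cN=\{i\mid y_i=0\},\quad \cH=\{i\mid |x_i|y_i=t\},\quad \cO=\{1,\ldots,n\}\setminus(\cE\cup\cN\cup\cH).
\]
The two multipliers of $-t\le x_iy_i\le t$ are merged into one signed multiplier $\eta_i$.

\begin{definition}[Karush-Kuhn-Tucker point]
A feasible point $(x,y)$ of $\cS(t)$ is a Karush-Kuhn-Tucker point if there are multipliers with
\begin{align}
&\nabla f(x)=\sum_{p\in P}\lambda_p\nabla h_p(x)+\sum_{q\in Q}\mu_{1,q}\nabla g_q(x)+\gamma,\qquad\mbox{where }\gamma_i=\eta_iy_i,\label{eq:k1}\\
&\mu_3-c_i=\mu_{2,i}-\nu_i-\eta_ix_i,\qquad i=1,\ldots,n,\label{eq:k2}
\end{align}
and with $\mu_1,\mu_2,\mu_3,\nu\ge0$ and $\eta_ix_i\le0$ for all $i$. Here $\mu_1$, $\mu_2$, $\nu$, $\eta$ vanish outside $Q_0(x)$, $\cE$, $\cN$, $\cH$, respectively, and $\mu_3=0$ unless the summation constraint is active.
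\end{definition}

We will often use that
\begin{equation}\label{eq:k3}
-\eta_ix_i=\frac{|\gamma_i|x_i^2}{t}=\frac{t|\gamma_i|}{y_i^2},\qquad i\in\cH.
\end{equation}
The tangent space $\cT$ at $(x,y)$ consists of all $v=(\xi,\zeta)\in\R^{2n}$ with
\[
Dh(x)\xi=0,\quad Dg_{Q_0(x)}(x)\xi=0,\quad \zeta_{\cE\cup\cN}=0,\quad y_i\xi_i+x_i\zeta_i=0,\ i\in\cH,
\]
and with $\sum_i\zeta_i=0$ if the summation constraint is active. The Hessian of the Lagrange function is the symmetric bilinear form $\cB$ given by
\begin{equation}\label{eq:form}
\cB(v,v)=\xi^TB\xi-2\sum_{i=1}^n\eta_i\xi_i\zeta_i,
\end{equation}
with $B$ from (\ref{eq:B}).

\begin{definition}[Nondegeneracy and quadratic index, \cite{jjt}]
A Karush-Kuhn-Tucker point is nondegenerate if

ND1: the gradients of the active constraints are linearly independent,

ND2: the multipliers of the active inequality constraints do not vanish,

ND3: the restriction of $\cB$ to $\cT$ is nonsingular.

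\noindent
Whether or not it is nondegenerate, its quadratic index is the index of $\cB$ on $\cT$.
\end{definition}

If ND1 fails, our statements on the quadratic index hold for every choice of multipliers. In proofs we mostly omit the superscript $t$.

We begin with the multipliers. Stationarity of the limit is known for the original method \cite{branda} and under (\ref{eq:old}), see \cite{ls:scholtes}. The following proof covers all our parameters.

\begin{lemma}[Convergence of multipliers]\label{lem:mult}
Let $(x^t,y^t)$ be a sequence of Karush-Kuhn-Tucker points of $\cS(t)$ with $x^t\to\bar x$ for $t\to0$. Then $\bar x$ is feasible for CCOP. If it satisfies CC-LICQ, it is M-stationary and $(\lambda^t,\mu_1^t,\gamma^t)\to(\bar\lambda,\bar\mu_1,\bar\gamma)$.
\end{lemma}
\begin{proof}
For $i\in I_1$ we have $y_i\le t/|x_i|=O(t)$. Hence $|I_0|u\ge n-s>(n-s-1)u$. So $|I_0|\ge n-s$, and $\bar x$ is feasible.

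Suppose that $\gamma_i\ne0$ for some $i\in I_1$. Then $i\in\cH$ and $0<y_i<u$. By (\ref{eq:k2}) and (\ref{eq:k3}), $\mu_3=c_i+|\gamma_i|x_i^2/t>0$, so the summation constraint is active. As $y_i>0$ and $|I_0|\ge n-s$, some $j\in I_0$ has $y_j<1$. Then $\mu_{2,j}=0$, and
\[
|\gamma_i|x_i^2\le t\mu_3\le tc_j+|\gamma_j|x_j^2 .
\]
In any case, therefore, $\|\gamma_{I_1}\|=o(1)(1+\|\gamma_{I_0}\|)$. On the other hand, (\ref{eq:k1}), CC-LICQ and $Q_0(x^t)\subset Q_0$ give $\|(\lambda,\mu_1,\gamma_{I_0})\|=O(1)(1+\|\gamma_{I_1}\|)$. Thus $(\lambda,\mu_1,\gamma)$ is bounded and $\gamma_{I_1}\to0$. Every accumulation point is a multiplier vector of $\bar x$, and this vector is unique by CC-LICQ.
\end{proof}

The central object of our analysis is the \emph{free set} of a point $(x,y)$ with $x$ near $\bar x$:
\[
F=I_0\setminus\cE=\{i\mid \bar x_i=0,\ y_i<u\}.
\]

\begin{lemma}[Active index sets]\label{lem:sets}
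In Lemma \ref{lem:mult}, let $\bar x$ be a regular M-stationary point. The following holds for all sufficiently small $t$.

a) $Q_0(x^t)=Q_0$ and $\cE\subset I_0$. Every $i\in I_0\setminus Z$ satisfies $i\in\cH$ and $\mu_3>c_i$.

b) If the summation constraint is active and $\cH\setminus\cE\ne\emptyset$, then $|F|\ge d+1$ and some $j\in F$ has $y_j\ge\kappa/n$.

c) If $F\ne\emptyset$ and $F\cap Z=\emptyset$, then the hypotheses of b) hold and $\cO=\emptyset$.

d) If $Z=\emptyset$, then $F\cap I^*\ne\emptyset$, $0<\mu_3-c^*=O(t)$, $\cH=I_0\cup I_1^\le$ and $\cN=I_1^>$.
\end{lemma}
\begin{proof}
a) The first two claims follow from Lemma \ref{lem:mult}, NDM2 and $y_{I_1}=O(t)$. For $i\in I_0\setminus Z$ we have $\gamma_i\ne0$. Hence $i\in\cH$ and $\nu_i=0$, and (\ref{eq:k2}) gives $\mu_3>c_i$.

b) Some $y_i$ with $i\notin\cE$ is positive, so $|\cE|u<n-s$. Hence $|\cE|\le n-s-1$, which means $|F|\ge d+1$. It also gives $\sum_{i\notin\cE}y_i\ge\kappa$. The largest term of this sum is at least $\kappa/n$, and its index cannot lie in $I_1$.

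c) By a), $F\subset\cH\setminus\cE$ and $\mu_3>0$, so b) applies. For the index $j$ from b),
\begin{equation}\label{eq:mu3}
0<\mu_3-c_j=t|\gamma_j|/y_j^2=O(t).
\end{equation}
So $\mu_3$ differs from all components of $c$ for small $t$. But $i\in\cO$ would imply $\mu_3=c_i$.

d) By a), $\mu_3>c^*\ge0$, so the summation constraint is active. If $F=\emptyset$, this forces $\varepsilon=0$, $d=0$ and $y_{I_1}=0$. Then (\ref{eq:k2}) gives $c_i\ge\mu_3>c^*$ for all $i\in I_1$, contrary to (\ref{eq:A}). Hence $F\ne\emptyset$ and (\ref{eq:mu3}) holds. Together with $\mu_3>c^*$ it shows that $j\in I^*$. For $i\in I_1$, equation (\ref{eq:k2}) reads $\mu_3-c_i=|\eta_ix_i|-\nu_i$. Its left-hand side is positive on $I_1^\le$ and negative on $I_1^>$. This identifies $\cH$ and $\cN$.
\end{proof}

The free set determines the quadratic index, up to the number of vanishing multipliers.

\begin{theorem}[Convergence from $\cS$ to CCOP]\label{thm:conv}
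Let Karush-Kuhn-Tucker points $(x^t,y^t)$ of $\cS(t)$ with free sets $F^t$ and quadratic indices $m^t$ converge to $(\bar x,\bar y)$ for $t\to0$. Let $\bar x$ be a regular M-stationary point. Then, for all sufficiently small $t$,
\begin{equation}\label{eq:bounds}
QI+\max\left\{|F^t\setminus Z|-1,\ |a_{00}(\bar x,\bar y)\setminus Z|\right\}\ \le\ m^t\ \le\ QI+\max\left\{|F^t|-1,\,0\right\}+|Z|.
\end{equation}
If $Z=\emptyset$, then ND1 and ND3 hold at $(x^t,y^t)$, and
\[
m^t=QI+|F^t|-1\ge MI.
\]
\end{theorem}
\begin{proof}
It suffices to treat subsequences along which the set of active constraints, and the index $j$ chosen below, are constant.

{\bf Step 1.} We eliminate $\zeta$. On $\cT$ we have $\zeta_i=-(y_i/x_i)\xi_i$ for $i\in\cH$. Since $\gamma_ix_i\le0$, the form (\ref{eq:form}) equals
\[
\chi(\xi)=\xi^TB\xi-\sum_{i\in\cH}\omega_i\xi_i^2,\qquad\omega_i=\frac{2|\gamma_i|}{|x_i|}.
\]
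By Lemma \ref{lem:mult}, $B\to\bar B$, $\omega_i\to0$ for $i\in \cH\cap I_1$, and $\omega_i\to\infty$ for $i\in I_0\setminus Z$. The number $m^t$ is the index of $\chi$ on the image $V$ of $\cT$ under $(\xi,\zeta)\mapsto\xi$.

We speak of the \emph{coupled case} if the summation constraint is active, $\cO=\emptyset$ and $\cH\setminus\cE\ne\emptyset$. Outside this case, the equation $\sum_i\zeta_i=0$ is absent, can be met by the choice of $\zeta_\cO$, or holds trivially. Then $V$ is given by
\[
Dh(x)\xi=0,\qquad Dg_{Q_0}(x)\xi=0,\qquad \xi_{\cH\cap\cE}=0.
\]
In the coupled case there is the further equation $\sum_{i\in\cH\setminus\cE}(y_i/x_i)\xi_i=0$. Take $j$ from Lemma \ref{lem:sets}b). Since $\cO=\emptyset$, we have $j\in\cH$, and the further equation becomes
\begin{equation}\label{eq:couple}
\xi_j+\sum_{i\in\cH\setminus(\cE\cup\{j\})}\theta_i\xi_i=0,\qquad|\theta_i|=\frac{y_i^2}{y_j^2}.
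\end{equation}
All $\theta_i$ are bounded, $\theta_i=O(t^2)$ for $i\in I_1$, and $\omega_j=O(1/t)$. We put
\[
J=I_0\setminus\left((\cH\cap\cE)\cup\{j\}\right)\ \mbox{ in the coupled case},\qquad J=I_0\setminus(\cH\cap\cE)\ \mbox{ otherwise}.
\]

{\bf Step 2.} We show that $m^t\le QI+|J|$. Let $W^t=\{\xi\in V\mid\xi_J=0\}$. In its defining equations the terms of (\ref{eq:couple}) with $i\in J$ can be dropped. The resulting matrix converges to the matrix defining $W$, which has full row rank by CC-LICQ. This has two consequences. First, $W^t$ has a basis converging to a basis of $W$. Second, by solving with bounded right-hand sides, we find bounded vectors $\xi^i\in V$, $i\in J$, with $\xi^i_i=1$ and $\xi^i_l=0$ for $l\in J\setminus\{i\}$. In particular, $\dim V=\dim W+|J|$.

For $\xi\in W^t$, only the indices in $I_1$ and the index $j$ contribute to $\sum_i\omega_i\xi_i^2$. By (\ref{eq:couple}), $\omega_j\xi_j^2=O(t^3)\|\xi\|^2$. Hence $\chi(\xi)=\xi^T\bar B\xi+o(1)\|\xi\|^2$ on $W^t$. By NDM4, $\chi$ is positive definite on a subspace of $W^t$ of dimension $\dim W-QI$. The claim follows.

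{\bf Step 3.} We show that $m^t\ge QI+|J\setminus Z|$. There are $\delta>0$, independent of $t$, and subspaces $W^t_-\subset W^t$ of dimension $QI$ on which $\xi^TB\xi\le-\delta\|\xi\|^2$. For $\xi=\xi^-+\sum_{i\in J\setminus Z}\beta_i\xi^i$ with $\xi^-\in W^t_-$ we get
\[
\chi(\xi)\le-\delta\|\xi^-\|^2+C\|\xi^-\|\,\|\beta\|+C\|\beta\|^2-\sum_{i\in J\setminus Z}\omega_i\beta_i^2,
\]
where $C$ does not depend on $t$. These $\omega_i$ tend to infinity. So the right-hand side is negative for all $(\xi^-,\beta)\ne0$ once $t$ is small.

{\bf Step 4.} We count. The set $J$ contains all of $F$, except for $j$ in the coupled case. Moreover, $a_{00}\subset F$ and $j\notin a_{00}$. This gives the lower bound in (\ref{eq:bounds}). By Lemma \ref{lem:sets}a), $\cE\setminus\cH\subset Z$. Hence $|J|\le|F|-1+|Z\cap\cE|$ in the coupled case. Otherwise $|J|\le|F|+|Z\cap\cE|$, and Lemma \ref{lem:sets}c) shows that $F=\emptyset$ or $F\cap Z\ne\emptyset$. The upper bound follows in each case.

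Let $Z=\emptyset$. By Lemma \ref{lem:sets} we are in the coupled case, $|F|\ge d+1$ and $J=F\setminus\{j\}$. By Steps 2 and 3, $\chi$ is nonsingular on $V$ with index $QI+|F|-1$. Since $\cO=\emptyset$, the map $\cT\to V$ is bijective. This proves ND3 and gives
\[
\dim\cT=\dim W+|F|-1=n-|P|-|Q_0|-|\cE|-1.
\]
As $|\cH|+|\cN|=n$, there are $|P|+|Q_0|+|\cE|+1+n=2n-\dim\cT$ active constraints. So ND1 holds.
\end{proof}

In the situation of Remark \ref{rem:T} we have $F^t=a_{00}\cup\{j\}$ by \cite[Lemma 3b)]{ls:scholtes}. Then (\ref{eq:bounds}) becomes $TI\le m^t\le TI+|Z|$. This is \cite[Theorem 3]{ls:scholtes}, now without assuming that the Karush-Kuhn-Tucker points are nondegenerate.

Next we determine which free sets occur.

\begin{definition}[Admissible sets]\label{def:adm}
Let $\bar x$ be a regular M-stationary point with $Z=\emptyset$, and let $\gamma^*=\max_{i\in I^*}|\bar\gamma_i|$. We define weights and a capacity by
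\[
a_i=\begin{cases}1-\sqrt{|\bar\gamma_i|/\gamma^*},& i\in I^*,\\ 1,& i\in I_0\setminus I^*,\end{cases}
\qquad\qquad \vartheta=|I_0|-\frac{n-s}{u}=d+\frac{(n-s)\varepsilon}{1+\varepsilon},
\]
and write $a(F)=\sum_{i\in F}a_i$. A set $F\subset I_0$ is \emph{admissible} if
\[
a(F)\le\vartheta<|F|.
\]
An admissible set is \emph{nonresonant} if $a(F)<\vartheta$, or if exactly one weight $a_j$ vanishes and $F\cap I^*=\{j\}$. The point $\bar x$ is \emph{nonresonant} if it is regular, $Z=\emptyset$, and all admissible sets are nonresonant.
\end{definition}

Since $\kappa>0$, we have $d\le\vartheta<d+1$. So $\vartheta<|F|$ means $|F|\ge d+1$. Also, $a(F)<|F|$ if and only if $F$ meets $I^*$. In particular, every admissible set meets $I^*$. For $F$ meeting $I^*$ we define $\bar y^F\in\R^n$ by
\[
\bar y^F_i=u\,(1-a_i)\,\frac{|F|-\vartheta}{|F|-a(F)},\ i\in F,\qquad \bar y^F_i=u,\ i\in I_0\setminus F,\qquad \bar y^F_i=0,\ i\in I_1.
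\]
Now we can state the main result. Note that it places no restriction on $y$.

\begin{theorem}[Classification of Karush-Kuhn-Tucker points]\label{thm:class}
Let $\bar x$ be a regular M-stationary point with $Z=\emptyset$. There is a neighborhood $U$ of $\bar x$ such that the following holds for all sufficiently small $t>0$.

a) The Karush-Kuhn-Tucker points $(x,y)$ of $\cS(t)$ with $x\in U$ have admissible and pairwise different free sets. A point with free set $F$ satisfies ND1 and ND3 and has quadratic index $QI+|F|-1$.

b) Every nonresonant admissible set $F$ is the free set of such a point $(x^t,y^t)$. This point is nondegenerate and converges to $(\bar x,\bar y^F)$ for $t\to0$. The distance $\|x^t-\bar x\|$ is of exact order $t$ if $F\subset I^*$, and of exact order $\sqrt t$ otherwise.
\end{theorem}
\begin{proof}
Put $\pi_i=-\sgn\bar\gamma_i$ for $i\in I_0$ and $\pi_i=\sgn\bar x_i$ for $i\in I_1$.

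{\bf Step 1.} We attach a curve to each $F\subset I_0$ with $|F|\ge d+1$ and $F\cap I^*\ne\emptyset$. Let $D=F\setminus I^*$. The unknowns are $(x,\lambda,\mu_1,\gamma,y,\mu_3,\tau)$, and $r$ is a parameter. We consider (\ref{eq:base}) together with
\begin{align}
&\gamma_i=-\pi_i\frac{r^2(\mu_3-c_i)}{x_i^2},\quad y_i=\frac{r^2}{|x_i|},\quad i\in I_1^\le,\qquad\quad \gamma_i=y_i=0,\quad i\in I_1^>,\label{eq:s1}\\
&x_i=\pi_i\,r\sqrt{\frac{\mu_3-c_i}{|\gamma_i|}},\quad y_i=r\sqrt{\frac{|\gamma_i|}{\mu_3-c_i}},\quad i\in D,\label{eq:s2}\\
&x_i=\pi_i\frac{r^2}{y_i},\ \ i\in I_0\setminus D,\qquad y_i=u,\ \ i\in I_0\setminus F,\qquad y_i=\tau\sqrt{|\gamma_i|},\ \ i\in F\cap I^*,\label{eq:s3}\\
&\mu_3=c^*+\frac{r^2}{\tau^2},\qquad\sum_{i=1}^ny_i=n-s.\label{eq:s4}
\end{align}
For $r=0$ this system has the solution $(\bar x,\bar\lambda,\bar\mu_1,\bar\gamma,\bar y^F,c^*,\bar\tau)$, where
\[
\bar\tau=\frac{n-s-|I_0\setminus F|\,u}{\sum_{i\in F\cap I^*}\sqrt{|\bar\gamma_i|}}=\frac{u}{\sqrt{\gamma^*}}\cdot\frac{|F|-\vartheta}{|F|-a(F)}>0.
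\]
The system is of class $C^1$ near this solution, and for $r=0$ it is block triangular. The first block is the system of Lemma \ref{lem:jac}. Next, $\mu_3=c^*$, and $y$ is an explicit function of $\gamma$ and $\tau$. After substituting $y$, the last equation has the $\tau$-derivative $\sum_{i\in F\cap I^*}\sqrt{|\bar\gamma_i|}>0$. So the Jacobian is nonsingular. The implicit function theorem yields a locally unique solution, which is $C^1$ in $r$. We call it the $F$-branch.

{\bf Step 2.} We show that all Karush-Kuhn-Tucker points lie on branches. Take a sequence of them with $t\to0$, $x^t\to\bar x$ and constant free set $F$. By Lemma \ref{lem:sets}, $|F|\ge d+1$, $F\cap I^*\ne\emptyset$ and $\mu_3>c^*$. Put
\[
r=\sqrt t,\qquad\tau=\sqrt{t/(\mu_3-c^*)}.
\]
Lemma \ref{lem:sets}d) and $\gamma_ix_i\le0$ give $x_iy_i=\pi_it$ on $I_0\cup I_1^\le$ and $y_i=0$ on $I_1^>$. On $F\cup I_1^\le$, equations (\ref{eq:k2}) and (\ref{eq:k3}) give
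\[
\mu_3-c_i=|\gamma_i|x_i^2/t=t|\gamma_i|/y_i^2.
\]
Hence (\ref{eq:base}) and (\ref{eq:s1})--(\ref{eq:s4}) hold. We know that $(\lambda,\mu_1,\gamma,\mu_3)\to(\bar\lambda,\bar\mu_1,\bar\gamma,c^*)$. So $y_i\to0$ on $D\cup I_1$, and the last equation in (\ref{eq:s4}) yields $\tau\to\bar\tau$ and $y\to\bar y^F$. By local uniqueness, the sequence eventually lies on the $F$-branch.

{\bf Step 3.} We decide which branches consist of Karush-Kuhn-Tucker points. On the $F$-branch with $r=\sqrt t>0$ we have $x_iy_i=\pi_it$ for $i\in I_0\cup I_1^\le$. We put $\eta_i=\gamma_i/y_i$ for these $i$, and
\[
\nu_i=c_i-\mu_3,\ \ i\in I_1^>,\qquad \mu_{2,i}=\mu_3-c_i-\frac{t|\gamma_i|}{u^2},\ \ i\in I_0\setminus F.
\]
The remaining multipliers are set to zero. Then (\ref{eq:k1}) and (\ref{eq:k2}) hold. For small $t$ we have
\[
\begin{array}{l}
g_q(x)>0 \mbox{ off } Q_0,\qquad \mu_{1,q}>0 \mbox{ on } Q_0,\qquad \mu_3>0,\qquad \nu_i>0\mbox{ on }I_1^>,\\[2pt]
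y_i>0\mbox{ and }\eta_ix_i<0\mbox{ on }I_0\cup I_1^\le,\qquad y_i<u\mbox{ on }D\cup I_1,\qquad \mu_{2,i}>0\mbox{ on }I_0\setminus(F\cup I^*).
\end{array}
\]
Only the indices in $I^*$ remain. There $y_i=\tau\sqrt{|\gamma_i|}$ if $i\in F$, and $\mu_{2,i}=t(\tau^{-2}-|\gamma_i|u^{-2})$ if $i\notin F$. So we obtain a Karush-Kuhn-Tucker point with free set $F$ and with ND2, provided that
\begin{equation}\label{eq:test}
\tau\sqrt{|\gamma_i|}<u\quad\mbox{for all }i\in I^*.
\end{equation}
By the same formulas, the points in Step 2 satisfy (\ref{eq:test}) with ``$\le$'' in place of ``$<$''. The left-hand side of (\ref{eq:test}) converges to
\begin{equation}\label{eq:limit}
u\,(1-a_i)\,\frac{|F|-\vartheta}{|F|-a(F)}.
\end{equation}
The least weight is zero, so every set $F$ occurring in Step 2 satisfies $a(F)\le\vartheta$ and is admissible.

Conversely, let $F$ be admissible and nonresonant. If $a(F)<\vartheta$, then (\ref{eq:test}) follows from (\ref{eq:limit}). Otherwise $a(F)=\vartheta$, $a_j$ is the only vanishing weight, and $F\cap I^*=\{j\}$. Then (\ref{eq:limit}) gives (\ref{eq:test}) for $i\ne j$. Moreover, $\vartheta=a(F)=|D|$ is an integer. Hence $\varepsilon=0$, $|D|=d$ and $|I_0\setminus F|=n-s-1$. By (\ref{eq:A}), the set $D\cup I_1^\le$ is nonempty, and so
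\[
\tau\sqrt{|\gamma_j|}=y_j=1-\sum_{i\in D\cup I_1^\le}y_i<1=u.
\]

{\bf Step 4.} Suppose that a) fails for every $U$ and arbitrarily small $t$. Then we find a sequence of Karush-Kuhn-Tucker points, or two sequences with the same free set, which contradict Step 2, Step 3 or Theorem \ref{thm:conv}. This proves a). Existence, nondegeneracy and the limit in b) follow from Steps 1 and 3 and from a).

The branch is $C^1$ in $r$, so $\|x^t-\bar x\|=O(\sqrt t)$. If $D\ne\emptyset$, this order is exact by (\ref{eq:s2}). If $D=\emptyset$, the system is $C^1$ in the parameter $t=r^2$, so $\|x^t-\bar x\|=O(t)$. This order is exact because $|x_i^t|\ge t/u$ for $i\in I_0$.
\end{proof}

If $I^*=\{j\}$, as is the case under (\ref{eq:old}), then $a_j=0$ and all other weights equal one. The admissible sets are those with $j\in F$ and $|F|=d+1$, and they are nonresonant. In view of Remark \ref{rem:T}, Theorem \ref{thm:class} therefore contains \cite[Theorem 4]{ls:scholtes}. For the original method we have $I^*=I_0$ and $\vartheta=s-k$, and the rate in b) is always $t$. Under (\ref{eq:old}) it is $\sqrt t$ whenever $k<s$.

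\begin{corollary}[Number of Karush-Kuhn-Tucker points]\label{cor:count}
Let $\bar x$ be nonresonant, and fix $j$ with $a_j=0$. For small $t$, let $N_l$ be the number of Karush-Kuhn-Tucker points with $x\in U$ and quadratic index $l$. Then, as polynomials in $X$,
\[
\sum_lN_lX^l=X^{MI}\Bigg(\binom{n-k-1}{s-k}+(1+X)\sum_{F\ \mathrm{admissible},\ j\notin F}X^{|F|-d-1}\Bigg).
\]
\end{corollary}
\begin{proof}
Every $F$ with $j\in F$ and $|F|=d+1$ is admissible, since $a(F)\le d$. A larger set containing $j$ is admissible if and only if $F\setminus\{j\}$ is. Now apply Theorem \ref{thm:class}.
\end{proof}

The binomial coefficient is the number of T-stationary points over $\bar x$ found under (\ref{eq:old}) in \cite[Theorem 2]{ls:reform}. All further points come in pairs with consecutive indices. The following example shows that such pairs do occur.

\begin{example}[Stable index shift]\label{ex:shift}
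We apply the original method to
\[
\min_x\ \tfrac12(x_1-9)^2+\tfrac12(x_2-16)^2+\tfrac12(x_3-25)^2\quad\mbox{s.\,t.}\quad\|x\|_0\le1.
\]
The point $\bar x=0$ is nondegenerate with $\bar\gamma=-(9,16,25)$ and $MI=1$. We have $a=(\frac25,\frac15,0)$ and $\vartheta=1$. All four sets with at least two elements satisfy $a(F)<\vartheta$. So $\cS(t)$ has exactly four Karush-Kuhn-Tucker points with $x$ near $0$, all nondegenerate. Three have index one, and their $y$-parts tend to $(\frac37,\frac47,1)$, $(\frac38,1,\frac58)$ and $(1,\frac49,\frac59)$. The fourth has index two, and its $y$-part tends to $(\frac12,\frac23,\frac56)$.

The inequalities are strict and $\bar\gamma=\nabla f(0)$. Hence the numbers and indices persist under small $C^2$-perturbations of $f$. The index shifts in \cite{ls:scholtes,ls:mpcc}, in contrast, require a vanishing multiplier.

More generally, take the original method and a nondegenerate M-stationary point with $k<s$ at which the numbers $|\bar\gamma_i|$, $i\in I_0$, have ratios close to one. Then every $F\subset I_0$ with $|F|>s-k$ satisfies $a(F)<\vartheta$, and all indices from $MI$ to $MI+n-s-1$ occur. For $k=0$ and $s=1$ there are $2^n-n-1$ Karush-Kuhn-Tucker points, compared with $n-1$ under (\ref{eq:old}). \qed
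\end{example}

We can now say exactly how much of the requirement on $c$ in (\ref{eq:old}) is needed to preserve the index.

\begin{corollary}[Index-preserving parameters]\label{cor:c}
Let $\varepsilon>0$ and $s\le n-2$. The following are equivalent.

a) For every CCOP and every regular M-stationary point $\bar x$ with $Z=\emptyset$, all Karush-Kuhn-Tucker points of $\cS(t)$ with $x$ near $\bar x$ and $t$ small have quadratic index $MI$.

b) $c_{(n-s-1)}<c_{(n-s)}<\ldots<c_{(n)}$.
\end{corollary}
\begin{proof}
Assume b). Since $|I_0|\ge n-s$, we have $c^*\ge c_{(n-s)}$, and so $|I^*|=1$. Then all admissible sets have $d+1$ elements, and a) follows from Theorem \ref{thm:class}.

Now let $c_{(l-1)}=c_{(l)}$ for some $l\ge n-s$. Let $I_0$ consist of the indices of $c_{(1)},\ldots,c_{(l)}$. Take $f(x)=\sum_{i\in I_0}x_i+\sum_{i\notin I_0}(x_i-1)^2$ without $h$ and $g$, and $\bar x=\sum_{i\notin I_0}e_i$. This point is regular with $Z=\emptyset$, and at least two weights vanish. Since $|I_0|=d+n-s\ge d+2$, there is a set $F$ with $d+2$ elements containing both indices. It satisfies $a(F)\le d<\vartheta$ and yields the index $MI+1$.
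\end{proof}

The hypothesis of nonresonance holds for almost all data. Recall that CC-LICQ holds at all feasible points for an open and dense set of constraint functions in the strong $C^2$-topology \cite[Theorem 1]{ls:ccop}.

\begin{lemma}[Genericity of nonresonance]\label{lem:gen}
Let CC-LICQ hold at all feasible points of CCOP. For almost all $b\in\R^n$, every M-stationary point for the objective function $f(x)+b^Tx$ is nonresonant.
\end{lemma}
\begin{proof}
Fix $I_0$ and $Q_0$. This also fixes $I^*$ and $\vartheta$. By CC-LICQ, the feasible points with exactly these index sets form a $C^2$-manifold $M$. The map
\[
\Phi(x,\lambda,\mu_1,\gamma)=\sum_{p\in P}\lambda_p\nabla h_p(x)+\sum_{q\in Q_0}\mu_{1,q}\nabla g_q(x)+\sum_{i\in I_0}\gamma_ie_i-\nabla f(x)
\]
is of class $C^1$ from the $n$-dimensional manifold $M\times\R^P\times\R^{Q_0}\times\R^{I_0}$ to $\R^n$. An M-stationary point in $M$ solves $\Phi=b$ together with its multipliers. NDM4 holds there if and only if the derivative of $\Phi$ is bijective. By Sard's theorem, NDM4 therefore holds for almost all $b$.

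Any other violation of nonresonance implies $\mu_{1,q}=0$ for some $q\in Q_0$, or $\gamma_i=0$ for some $i\in I_0$, or $|\gamma_i|=|\gamma_l|$ for some $i\ne l$ in $I_0$, or
\[
\sum_{i\in F\cap I^*}\sqrt{|\gamma_i|}=(|F|-\vartheta)\sqrt{|\gamma_j|}
\]
for some $j\in I^*$ and some $F$ such that $F\cap I^*$ contains an index other than $j$. Each of these finitely many equations defines a null set in the domain of $\Phi$. A $C^1$-map between manifolds of equal dimension sends null sets to null sets. Finally, there are only finitely many choices of $I_0$ and $Q_0$.
\end{proof}

We turn to well-posedness when multipliers may vanish. The active constraints can then no longer be predicted from $\bar\gamma$. We use a reduction of Lyapunov-Schmidt type and find them by minimizing the reduced function.

\begin{theorem}[Well-posedness of $\cS$ without NDT6]\label{thm:well}
Let $\bar x$ be a regular M-stationary point, and let $D\subset I_0\setminus(I^*\cup Z)$ have $d$ elements. For all sufficiently small $t>0$ there is a Karush-Kuhn-Tucker point $(x^t,y^t)$ of $\cS(t)$ which satisfies ND1 and has quadratic index $QI+d$, such that
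\[
x^t\to\bar x,\qquad y^t_i\to0,\ \ i\in D\cup I_1,\qquad y_i^t=u,\ \ i\in I_0\setminus(D\cup I^*).
\]
In particular, under (\ref{eq:old}) every nondegenerate T-stationary point of $\cR$ is a limit of Karush-Kuhn-Tucker points whose quadratic index equals its T-index.
\end{theorem}
\begin{proof}
Let $A=I_0\setminus D$, so that $I^*\subset A$ and $|A|=n-s$. Put
\[
\Delta=\Big\{w\in\R^A\ \Big|\ w\ge0,\ \sum_{i\in A}w_i=1,\ w_{A\setminus I^*}=0\Big\},\qquad \sigma(y)=(n-s)\varepsilon+\sum_{i\notin A}y_i.
\]

{\bf Step 1.} We reduce the problem to the variables $z\in\R^A$ and $w\in\Delta$. Define $\pi_i$ on $D\cup I_1$ as before. In the unknowns $(x,\lambda,\mu_1,\gamma,y,\mu_3)$ we consider (\ref{eq:base}), (\ref{eq:s1}), (\ref{eq:s2}) and
\begin{equation}\label{eq:s5}
x_i=\frac{z_i}{y_i},\quad y_i=u-w_i\,\sigma(y),\quad i\in A,\qquad\quad \mu_3=c^*-\sum_{i\in I^*}w_i\frac{\gamma_iz_i}{y_i^2}.
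\end{equation}
For $r=0$, $z=0$ and any $w\in\Delta$, a solution is given by $(\bar x,\bar\lambda,\bar\mu_1,\bar\gamma)$, $\mu_3=c^*$, $y_i=0$ off $A$, and $y_i=u-(n-s)\varepsilon w_i\ge\kappa$ on $A$. The Jacobian there is block triangular and nonsingular by Lemma \ref{lem:jac}. By the implicit function theorem and the compactness of $\Delta$, this family extends to a $C^1$-solution for $(r,z)$ near zero and $w$ in a neighborhood of $\Delta$ in its affine hull.

Fix a small $r=\sqrt t>0$, and let $\psi(z,w)=(x,y)$ be this solution on the polytope $K=[-t,t]^A\times\Delta$. On $K$ we have $\sum_iy_i=n-s$, and $x_iy_i=\pi_it$ for $i\in D\cup I_1^\le$. Moreover, $\sigma>0$ by (\ref{eq:A}). Define
\[
\eta_i=\gamma_i/y_i,\ \ i\notin I_1^>,\qquad\nu_i=c_i-\mu_3,\ \ i\in I_1^>,\qquad \mu_{2,i}=\mu_3-c_i+\eta_ix_i,\ \ i\in A,
\]
and let the other multipliers be zero. Then (\ref{eq:k1}) and (\ref{eq:k2}) hold identically on $K$, so far without the sign and complementarity conditions. The last equation in (\ref{eq:s5}) becomes
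\begin{equation}\label{eq:wmu}
\sum_{i\in A}w_i\mu_{2,i}=0.
\end{equation}

Let $\varphi(z,w)=f(x)+c^Ty$. A dot denotes the derivative in a direction $(\dot z,\dot w)$ parallel to $K$. By (\ref{eq:base}), $\dot\varphi=\gamma^T\dot x+c^T\dot y$. Using $\gamma_i=\eta_iy_i$, (\ref{eq:k2}) and $\sum_i\dot y_i=0$, we get $\dot\varphi=\sum_{i\in A}(\eta_i\dot z_i-\mu_{2,i}\dot y_i)$. On $A$ we have $\dot y_i=-\sigma\dot w_i-w_i\dot\sigma$. So (\ref{eq:wmu}) gives
\begin{equation}\label{eq:dphi}
\dot\varphi=\sum_{i\in A}\eta_i\dot z_i+\sigma\sum_{i\in A}\mu_{2,i}\dot w_i.
\end{equation}
In particular, $\varphi$ is of class $C^2$.

{\bf Step 2.} Let $(z,w)$ minimize $\varphi$ on $K$. We show that $(x^t,y^t)=\psi(z,w)$ is a Karush-Kuhn-Tucker point. For small $t$ it is feasible, it behaves as stated for $t\to0$, and $\cE=\{i\in A\mid w_i=0\}$.

By (\ref{eq:dphi}), optimality in $z$ gives $\eta_iz_i\le0$ for $i\in A$, and $\eta_i=0$ if $|z_i|<t$. Optimality in $w$ shows that $\min_{l\in I^*}\mu_{2,l}$ is attained at every $i$ with $w_i>0$. This minimum is zero by (\ref{eq:wmu}). On $A\setminus I^*$ we have $\mu_{2,i}\to c^*-c_i>0$. Since $\gamma_iz_i\le0$, (\ref{eq:s5}) gives $\mu_3\ge c^*\ge0$. Hence $\eta_ix_i=c_i-\mu_3\le0$ on $D\cup I_1^\le$. Finally, $\nu_i>0$ on $I_1^>$ and $\mu_{1,q}>0$ on $Q_0$ for small $t$. So all sign and complementarity conditions hold.

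To verify ND1, take a vanishing linear combination of the active gradients, and name its coefficients like the multipliers. They solve (\ref{eq:k1}) and (\ref{eq:k2}) with $\nabla f$ and $c$ replaced by zero. Choose $j$ with $w_j>0$. Then $\mu_3=-\gamma_jx_j/y_j=O(t)|\gamma_j|$. It follows that $|\gamma_i|=|\mu_3|y_i/|x_i|=O(t^2)|\gamma_j|$ on $I_1^\le$, while $\gamma_i=0$ on $I_1^>$. For small $t$, CC-LICQ now forces $\lambda$, $\mu_1$ and $\gamma$ to vanish. Then $\eta$, $\mu_3$, $\mu_2$ and $\nu$ vanish as well.

{\bf Step 3.} We split the tangent space $\cT$. Consider the face of $K$ which contains $(z,w)$ in its relative interior. Its space of directions is
\[
G=\Big\{(\dot z,\dot w)\ \Big|\ \dot z_i=0\mbox{ if }|z_i|=t,\ \ \dot w_i=0\mbox{ if }w_i=0,\ \ \sum_i\dot w_i=0\Big\}.
\]
For $v=(\xi,\zeta)\in\cT$ and $i\in A$ put
\[
\sigma'(v)=\sum_{l\notin A}\zeta_l,\qquad z_i'(v)=y_i\xi_i+x_i\zeta_i,\qquad w_i'(v)=-\frac{\zeta_i+w_i\sigma'(v)}{\sigma}.
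\]
The linear map $(z',w')$ sends $\cT$ to $G$. All active constraints stay active along the face, so $D\psi$ sends $G$ to $\cT$. By (\ref{eq:s5}) it is a right inverse of $(z',w')$. Hence $\cT=\cT_0\oplus\cT_1$, where $\cT_0=\ker(z',w')$ and $\cT_1=D\psi(G)$.

Differentiate (\ref{eq:k1}) and (\ref{eq:k2}) in a direction $(\dot z,\dot w)\in G$, and multiply by $v\in\cT$. This yields
\[
\cB(v,\dot\psi)=\sum_{i\in A}\left(\dot\eta_iz_i'(v)-\dot\mu_{2,i}\zeta_i\right).
\]
At the minimizer we have $\sum_i\mu_{2,i}\dot w_i=0$. So differentiating (\ref{eq:wmu}) gives $\sum_iw_i\dot\mu_{2,i}=0$. Therefore
\[
\cB(v,\dot\psi)=\sum_{i\in A}\dot\eta_iz_i'(v)+\sigma\sum_{i\in A}\dot\mu_{2,i}w_i'(v).
\]
This expression vanishes for $v\in\cT_0$. For $v=\dot\psi$ it equals, by (\ref{eq:dphi}), the second derivative of $\varphi$ in the direction $(\dot z,\dot w)$, which is nonnegative. So the quadratic index $m^t$ is the index of $\cB$ on $\cT_0$.

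{\bf Step 4.} We compute $m^t$. The subspace $\cT_{00}=\{v\in\cT_0\mid\xi_D=0\}$ has codimension at most $d$ in $\cT_0$. For $v\in\cT_{00}$ we have $\zeta_i=0$ on $D\cup I_1^>$, $\zeta_i=-(y_i/x_i)\xi_i$ on $I_1^\le$, and $\zeta_i=-w_i\sigma'(v)$ on $A$. Hence $\|\zeta\|=O(t)\|\xi\|$, and $\xi_i=-x_i\zeta_i/y_i=O(t^2)\|\xi\|$ on $A$. The multipliers $\eta_i$, $i\notin D$, are bounded. Thus
\[
\cB(v,v)=\xi^T\bar B\xi+o(1)\|\xi\|^2\quad\mbox{on }\cT_{00}.
\]
Suppose that $\cB$ is negative definite on $(QI+1)$-dimensional subspaces of $\cT_{00}$ along a sequence $t\to0$. A subsequence of these subspaces converges to a $(QI+1)$-dimensional subspace of $W\times\{0\}$ on which $\bar B$ is negative semidefinite. This contradicts NDM4. Hence $m^t\le QI+d$.

Every accumulation point $\bar y$ of $y^t$ satisfies $D\subset a_{00}(\bar x,\bar y)\setminus Z$. So Theorem \ref{thm:conv} gives $m^t\ge QI+d$ for small $t$.

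The last assertion follows from Remark \ref{rem:T} with $D=a_{00}$. Indeed, there $I^*=\{j\}$ and $y^t_j=u-\sigma\to\kappa$.
\end{proof}

ND2 and ND3 cannot both be added to the conclusion of Theorem \ref{thm:well}. Take $n=2$, $s=1$, $f(x)=(x_2-1)^2$ and $\bar x=(0,1)$. Every Karush-Kuhn-Tucker point near $\bar x$ has $\eta_1=0$. If $1\in\cH$, then ND2 fails. Otherwise $(e_1,0)\in\cT$ lies in the kernel of $\cB$, and ND3 fails.

\begin{corollary}[The M-index is the least index]\label{cor:well}
Let $\bar x$ be any nondegenerate M-stationary point. There is a neighborhood $U$ of $\bar x$ such that, for all sufficiently small $t$, every Karush-Kuhn-Tucker point of $\cS(t)$ with $x\in U$ has quadratic index at least $MI$. At least $\binom{n-k-1}{s-k}$ of them have quadratic index exactly $MI$.
\end{corollary}
\begin{proof}
By NDM3, $d=0$ or $Z=\emptyset$. In both cases the lower bound follows from Theorem \ref{thm:conv}, since the $y$-variables are bounded. If $d=0$, Theorem \ref{thm:well} with $D=\emptyset$ provides the required point.

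Let $Z=\emptyset$, fix $j$ with $a_j=0$, and let $D$ run through the $d$-element subsets of $I_0\setminus\{j\}$. If $D\cap I^*=\emptyset$, Theorem \ref{thm:well} gives a point of index $MI$ whose free set satisfies $F\setminus I^*=D$. Otherwise $F=D\cup\{j\}$ has $a(F)<d\le\vartheta$. Then Theorem \ref{thm:class} gives a point of index $MI$ with this free set, and $|F\setminus I^*|<d$. Different sets $D$ thus lead to different free sets.
\end{proof}

Finally, we assemble the local results. We use two facts from \cite[Lemmas 2 and 3]{ls:ccop}. A local minimizer of CCOP which satisfies CC-LICQ is M-stationary. A nondegenerate M-stationary point is a local minimizer if and only if $MI=0$.

\begin{theorem}[Global structure of $\cS$]\label{thm:global}
Let $\Omega\subset\R^n$ be open and bounded, and let CC-LICQ hold at all feasible points in its closure $\overline\Omega$. Suppose that all M-stationary points in $\overline\Omega$ are nonresonant and lie in $\Omega$. Then the following holds for all sufficiently small $t>0$.

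a) The Karush-Kuhn-Tucker points of $\cS(t)$ with $x\in\Omega$ are finite in number and nondegenerate. They correspond one-to-one to the pairs $(\bar x,F)$ of an M-stationary point $\bar x\in\Omega$ and a set $F$ admissible for it. The quadratic index is $QI+|F|-1$.

b) If $\varepsilon=0$, in particular for the original method, then those among them which are local minimizers of $\cS(t)$ correspond one-to-one to the local minimizers of CCOP in $\Omega$.
\end{theorem}
\begin{proof}
a) Suppose that pairwise different M-stationary points converge to $\bar x\in\overline\Omega$. By CC-LICQ their multipliers converge, so $\bar x$ is M-stationary. By NDM2 and $Z=\emptyset$, they eventually have the same sets $Q_0$ and $I_0$ as $\bar x$. This contradicts Lemma \ref{lem:jac}. So there are finitely many M-stationary points in $\overline\Omega$. Choose disjoint neighborhoods of them inside $\Omega$ as in Theorem \ref{thm:class}. By Lemma \ref{lem:mult} and compactness, for small $t$ these neighborhoods contain the $x$-parts of all Karush-Kuhn-Tucker points with $x\in\Omega$. Now apply Theorem \ref{thm:class}.

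b) A nondegenerate Karush-Kuhn-Tucker point is a local minimizer if and only if its quadratic index vanishes. Here this means $QI=0$ and $|F|=1$, which forces $d=0$ and $MI=0$. Conversely, let $MI=0$. Then $\vartheta=0$, and the admissible sets are the nonempty sets of indices of weight zero. By nonresonance there is exactly one such index. So exactly one Karush-Kuhn-Tucker point belongs to $\bar x$, and its index is zero.
\end{proof}

Part b) has no analogue for $t=0$. In Example \ref{ex:shift}, every feasible point $(0,y)$ with $y>0$ is a local minimizer of the continuous reformulation, although $0$ is not a local minimizer of CCOP. Such spurious minimizers were pointed out in \cite{bks}. For small $t>0$, the only Karush-Kuhn-Tucker points left near them are the four saddle points.

\section*{Conclusions}

The indices of the Scholtes-type regularization can be determined without first perturbing the continuous reformulation. The M-index of a nondegenerate M-stationary point is the least quadratic index found near it, and it is attained without any further condition on the multipliers. Generically, all Karush-Kuhn-Tucker points are listed by the inequalities $a(F)\le\vartheta<|F|$. This also explains the effect of the perturbation (\ref{eq:old}). It removes the additional pairs of saddle points counted in Corollary \ref{cor:count}, and it slows convergence from $t$ to $\sqrt t$ where the cardinality constraint is inactive. Two questions are not settled here. A resonant set carries at most one Karush-Kuhn-Tucker point, but we have not determined when it carries one. Also, our bound on $t$ depends on $c$ and $\varepsilon$, so methods which drive these parameters to zero together with $t$ need a separate analysis.

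\end{document}
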